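# A Short Proof of the RANKTRON Mistake Bound for Monotone Wiener Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*— The RANKTRON of Pelckmans and Dai learns a linear filter and a monotone output nonlinearity recursively, and its total squared error on noiseless data is bounded independently of the number of samples. This note derives that bound from one identity and the expansion of one square. The identity expresses each prediction as an output of the true nonlinearity, so that the analysis proceeds as if the nonlinearity were known. The argument covers saturated predictions, and it improves the factor $r_u^2+m$ to $r_u^2+1$ when the knots start at zero. The original bound is also proved for the nonzero initial knots in the published listing of the algorithm.**

## I. Introduction

A monotone Wiener system is a linear filter followed by a monotone static function. Pelckmans and Dai [1] proposed the RANKTRON for learning both blocks online. Their main result, Theorem 1 of [1], is the bound

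$$\sum_{s=1}^{t}(y_s-\hat y_s)^2\le L_0^2\Big(1+\sum_{k=1}^m (z^0_k)^2\Big)(r_u^2+m). \tag{1}$$

Here the true filter has unit norm, the true nonlinearity has knots $z_1^0,\dots,z_m^0$ and Lipschitz constant $L_0$, and $r_u$ bounds the norms of the regressors. Their proof, the only one we know of, follows Novikoff [2]. It unrolls the recursion and bounds from below the correlation between the estimate and the system. It then bounds the norm of the estimate by a second recursion, and joins the two bounds by the Cauchy–Schwarz inequality.

The proof below shows instead that the parameter error decreases at every step. Several of its ingredients are borrowed. Stacking the filter with the knots and reading the prediction on the true knots come from [1]; the stacking is also used for PRANK [3]. The distance to a rescaled solution is a textbook potential for the perceptron [4, Sec. 5.5.2]. For a *known* nonlinearity, the descent step is the standard one for a single neuron [5] and for the GLM-tron [6]. For an unknown nonlinearity, the closest arguments concern the batch algorithms Isotron [7] and L-Isotron [6]. The proof in [6] splits the cross term using the inverse of the true nonlinearity, and controls one part by a separate lemma on isotonic regression.

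What this note adds is identity (6), which we have not found in earlier work. It reduces the RANKTRON to the case of a known nonlinearity, so that neither two recursions nor a splitting of the cross term is needed. No result from the literature is used in the proofs.

Section II defines the algorithm and proves the bounds. Section III gives two examples, and Section IV concludes.

## II. Recursive Identification

### A. Piecewise Linear Wiener Systems

Fix levels $\underline f=y^1<\dots<y^m=\overline f$ with $m\ge2$. (For $m=1$, all outputs and predictions in [1] are zero.) All norms are Euclidean.

For $y=(1-\alpha)y^k+\alpha y^{k+1}$ with $0\le\alpha\le1$, let $\mathbf c(y)\in\mathbb R^m$ have entries $1-\alpha$ and $\alpha$ in positions $k$ and $k+1$, and zeros elsewhere. These are the weights of [1, eq. (20)], and $\|\mathbf c(y)\|\le1$.

For knots $z_1<\dots<z_m$, let $f_{\mathbf z}$ interpolate the points $(z_k,y^k)$ linearly, with value $\underline f$ to the left of $z_1$ and $\overline f$ to the right of $z_m$. Linear interpolation means that

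$$f_{\mathbf z}\big(\mathbf c(y)^T\mathbf z\big)=y,\qquad y\in[\underline f,\overline f]. \tag{2}$$

**Definition 1 (Noiseless Data)** *The data $\{(\mathbf u_t,y_t)\}_t\subset\mathbb R^d\times\mathbb R$ come from the system $\mathbf w_*=(\mathbf h_0,\mathbf z^0)\in\mathbb R^{d+m}$, with constants $L_0$ and $r_u$, if $z_1^0<\dots<z_m^0$, the function $f_0=f_{\mathbf z^0}$ is $L_0$-Lipschitz, and for all $t$*

$$y_t=f_0(\mathbf u_t^T\mathbf h_0),\qquad \|\mathbf u_t\|\le r_u .$$

With the normalization $\|\mathbf h_0\|=1$ of [1], the right side of (1) is $L_0^2\|\mathbf w_*\|^2(r_u^2+m)$. We keep the internal gain free. Replacing $(\mathbf w_*,L_0)$ by $(\lambda\mathbf w_*,L_0/\lambda)$ with $\lambda>0$ changes neither the data nor $L_0\|\mathbf w_*\|$. In a proof we may therefore give $L_0$ any positive value.

### B. The RANKTRON Algorithm

**Algorithm 1** The RANKTRON

**Require:** an initial estimate $\mathbf w_{(0)}=(\mathbf h_{(0)},\mathbf z_{(0)})$.

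**for** $t=1,2,\dots$ **do**

(i) Predict a value $\hat y_t\in[\underline f,\overline f]$ whose residual $p_t=\mathbf u_t^T\mathbf h_{(t-1)}-\mathbf c(\hat y_t)^T\mathbf z_{(t-1)}$ vanishes except at saturation:

$$p_t>0\ \Rightarrow\ \hat y_t=\overline f,\qquad\quad p_t<0\ \Rightarrow\ \hat y_t=\underline f. \tag{3}$$

(ii) With $e_t=y_t-\hat y_t$ and $\mathbf x_t=(\mathbf u_t,-\mathbf c(\hat y_t))$, set

$$\mathbf w_{(t)}=(\mathbf h_{(t)},\mathbf z_{(t)})=\mathbf w_{(t-1)}+e_t\mathbf x_t. \tag{4}$$

**end for**

The update (4) is [1, eq. (21)]. When the current knots are increasing, (3) has the unique solution $\hat y_t=f_{\mathbf z_{(t-1)}}(\mathbf u_t^T\mathbf h_{(t-1)})$, which is the prediction of [1, eq. (18)].

The estimated knots can also tie or cross. A solution of (3) still exists: the residual is continuous in $\hat y_t$, so it either has a zero or keeps one sign. Our results hold for every choice of solution. The proof in [1] takes $p_t=0$ at every step, so (3) includes every run to which that proof applies. Section III shows that a convention of this kind is necessary, since (1) is false if crossed knots are simply interpolated in order of position.

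### C. The Mistake Bound

We begin with $\mathbf w_{(0)}=0$, the case analysed in [1] (see eq. (34) there).

**Theorem 1 (Mistake Bound)** *For data as in Definition 1 and $\mathbf w_{(0)}=0$, one has for every $t$*

$$\sum_{s=1}^t(y_s-\hat y_s)^2\le L_0^2\,\|\mathbf w_*\|^2\,(r_u^2+1). \tag{5}$$

*In particular, (1) holds when $\|\mathbf h_0\|=1$.*

*Proof:* Put $a=r_u^2+1$, so that $\|\mathbf x_s\|^2\le a$, and choose the gain so that $L_0=1/a$. Let $\boldsymbol\theta_s=\mathbf w_*-\mathbf w_{(s)}$ be the parameter error. The prediction is an output of the true nonlinearity:

$$\hat y_s=f_0\big(\mathbf c(\hat y_s)^T\mathbf z^0+p_s\big)=f_0\big(\mathbf u_s^T\mathbf h_0-\mathbf x_s^T\boldsymbol\theta_{s-1}\big). \tag{6}$$

The first equality is (2), because by (3) a nonzero $p_s$ only moves the argument outward from an end knot, where $f_0$ is constant. The second holds because $\mathbf x_s^T\boldsymbol\theta_{s-1}=\mathbf u_s^T\mathbf h_0-\mathbf c(\hat y_s)^T\mathbf z^0-p_s$.

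Thus $e_s$ is the increment of $f_0$ over a step of signed length $\mathbf x_s^T\boldsymbol\theta_{s-1}$. Since $f_0$ is nondecreasing and $(1/a)$-Lipschitz, $e_s\mathbf x_s^T\boldsymbol\theta_{s-1}\ge ae_s^2$. Hence

$$\|\boldsymbol\theta_{s-1}\|^2-\|\boldsymbol\theta_s\|^2=2e_s\mathbf x_s^T\boldsymbol\theta_{s-1}-e_s^2\|\mathbf x_s\|^2\ge ae_s^2. \tag{7}$$

Summing gives $\sum_{s\le t}e_s^2\le\|\boldsymbol\theta_0\|^2/a=L_0^2\|\mathbf w_*\|^2a$. ∎

### D. Nonzero Initial Knots

The listing of the algorithm in [1] starts every knot at $(\underline f-\overline f)/2$ rather than at zero. The proof in [1] does not treat this offset. The slack between (5) and (1) is enough to pay for it.

**Proposition 1 (Mistake Bound with an Offset)** *Let $\beta=(\overline f-\underline f)/2$, $\mathbf h_{(0)}=0$ and $\mathbf z_{(0)}=(-\beta,\dots,-\beta)$. For data as in Definition 1 and every $t$,*

$$\sum_{s=1}^t(y_s-\hat y_s)^2\le L_0^2\,\|\mathbf w_*\|^2\,(r_u^2+m).$$

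*Proof:* Now take $a=r_u^2+m$ and $L_0=1/a$. Write $W=\|\mathbf w_*\|^2$ and $z_k=z_k^0$. The claim is that $\sum_{s\le t} e_s^2\le W/a$.

As $\|\mathbf x_s\|^2\le a-m+1$, the decrease in (7) is at least $(a+m-1)e_s^2$. At the first step, $p_1=\beta>0$ and so $\hat y_1=\overline f=f_0(z_m)$. This gives the better estimate

$$e_1\mathbf x_1^T\boldsymbol\theta_0=e_1(\mathbf u_1^T\mathbf h_0-z_m)-\beta e_1\ge ae_1^2-\beta e_1 .$$

Summing and expanding $\|\boldsymbol\theta_0\|^2$, we obtain

$$(a+m-1)\sum_{s=1}^te_s^2\le W+\sum_{k=1}^m(\beta^2+2\beta z_k)+2\beta e_1. \tag{8}$$

The Lipschitz condition gives $2a\beta\le z_m-z_1$, hence $2a^2\beta^2\le z_1^2+z_m^2$. Each of the $m-2$ interior knots therefore contributes at most $W/a$ to (8), because

$$a(\beta^2+2\beta z_k)\le 2a^2\beta^2+z_k^2\le W.$$

The two end knots and the term $2\beta e_1$ together also contribute at most $W/a$. Indeed, $2a\beta(z_1+z_m)\le\max(0,z_m^2-z_1^2)\le z_m^2$. Moreover $2\beta+e_1=f_0(\mathbf u_1^T\mathbf h_0)-f_0(z_1)$, so

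$$a(2\beta^2+2\beta e_1)\le\frac a2(2\beta+e_1)^2\le\frac{(\mathbf u_1^T\mathbf h_0-z_1)^2}{2a}\le\|\mathbf h_0\|^2+z_1^2 .$$

The right side of (8) is thus at most $W+(m-1)W/a=(a+m-1)W/a$. ∎

The same bound holds for initial knots at $+\beta$, by negating inputs, outputs, levels and knots and reversing the index $k$.

## III. Examples

*Sharpness.* Take $m=2$, levels $\pm1$, $\mathbf h_0=(\sigma_1,\dots,\sigma_d)/\sqrt d$ with $\sigma_i=\pm1$, and $\mathbf z^0=(-r_u,r_u)/\sqrt d$. Then $L_0=\sqrt d/r_u$. An input impulse of height $r_u$ makes $\mathbf u_t$ equal to $r_u$ times the $t$th unit vector, so $y_t=\sigma_t$ for $t\le d$. Against any deterministic predictor, the signs can be chosen successively so that the total loss is at least $d$. The right side of (5) equals

$$d\,(1+2r_u^2/d)(1+1/r_u^2).$$

With $r_u=d^{1/4}$ and $d\to\infty$ this is $(1+o(1))d$. The leading constant in (5) therefore cannot be reduced.

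*Crossed knots.* Suppose that, once the knots have crossed, one abandons (3) and interpolates between the nearest knots on either side of $\mathbf u_t^T\mathbf h_{(t-1)}$. This is what Definition 3 of [1] suggests if it is applied to unordered knots.

Take $d=1$, $h_0=1$, levels $(-8,0,8)$ and $\mathbf z^0=(-14,-6,2)$, so that $f_0(u)=u+6$ on $[-14,2]$. From the initial state of Proposition 1, the first three steps are as follows.

| $t$ | $u_t$ | $y_t$ | $\hat y_t$ | $h_{(t)}$ | $\mathbf z_{(t)}$ |
|---|---|---|---|---|---|
| 0 | | | | $0$ | $(-8,-8,-8)$ |
| 1 | $-14$ | $-8$ | $8$ | $224$ | $(-8,-8,8)$ |
| 2 | $0$ | $6$ | $4$ | $224$ | $(-8,-9,7)$ |
| 3 | $1$ | $7$ | $8$ | $223$ | $(-8,-9,8)$ |

Both rules give these three predictions, with tied knots ordered by index. Now let $u_t=0$ for all $t\ge4$. The nearest knots are the first and the third, so the nearest-knot rule predicts $0$ while $y_t=6$. Since $\mathbf c(0)=(0,1,0)$, the update only moves the second knot further left. The loss is then $36$ at every later step, and no bound independent of $t$ can hold.

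The zero initial state does not avoid this. The inputs $-10,-2,0$ with predictions $-8,8,0$ lead to $\mathbf z_{(3)}=(-4,-6,4)$, and the same failure follows. Under rule (3), both runs obey (1).

## IV. Conclusions

By identity (6), the RANKTRON has the error equation of a learner that knows the output nonlinearity. Once the internal gain is fixed suitably, its mistake bound is the telescoped decrease (7) of the squared parameter error. The order of the estimated knots plays no role, provided the predictions satisfy (3). The results of [1] on noisy and on quantized outputs are separate statements and are not addressed here.
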